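\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\begin{document}

\title{\textbf{Minimax cost of unknown intra-cluster correlations in multinomial logistic regression with many small strata}}
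\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If each stratum of a survey has its own intra-cluster correlation, an oracle who knows these correlations can greatly improve the pseudo maximum likelihood estimator by reweighting. This article determines how much of that gain any estimator can obtain. There are $r$ independent clusters of size $m$ per stratum, the covariates are bounded, and the number of strata tends to infinity. The overdispersed multinomial covariance is assumed correct up to $O(n^{-1/2})$, where $n$ is the total number of clusters. We prove that the minimax ratio of mean square error to oracle variance exceeds one by an amount of exact order $m/r$. For fixed $r$ and $m\to\infty$ the ratio is asymptotic to $m/(4\gamma_r)$, where $\gamma_1=1$, $\gamma_2=2$, $\gamma_3=\frac32+\sqrt2$ and $\frac{r+1}{2}\le\gamma_r\le r$. Leave-one-out weights attain both results. If the covariance formula is exact, the ratio still has order $1+m/r$, and the sharp constants persist for binary responses with stratum-level covariates.
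\end{abstract}

\section{Introduction\label{sec1}}

Suppose that a response with $d+1$ categories is recorded on clusters of $m$ units which share a covariate vector $\bx\in\mathbb{R}^k$. In multinomial logistic regression the category probabilities are
\begin{equation}
\pi_s(\bx,\bb)=\frac{\exp\{\bx^T\bb_s\}}{\sum_{l=1}^{d+1}\exp\{\bx^T\bb_l\}},\qquad s=1,\dots,d+1, \label{logit}
\end{equation}
with $\bb_{d+1}=\boldsymbol{0}$ and $\bb=(\bb_1^T,\dots,\bb_d^T)^T$. Dependence within a cluster is commonly described by multiplying the multinomial covariance by $\nu=1+\rho^2(m-1)$, where $\rho^2$ is the intra-cluster correlation. The standard estimator of $\bb$ is the pseudo maximum likelihood estimator (PMLE); see Binder (1983) and Morel (1989). Castilla, Mart\'{\i}n and Pardo (2016) proposed pseudo minimum phi-divergence estimators as more accurate alternatives. They allowed a separate $\rho_h^2$ in every stratum $h$ and gave two ways of estimating it. Robust procedures followed in Castilla et al.\ (2021) and Castilla and Chocano (2021). These papers analyze particular estimators, with a fixed number of strata.

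Stratum-specific correlations leave much room for improvement. Weighting stratum $h$ by $1/\nu_h$ can divide the variance of the PMLE by as much as $(m+1)^2/(4m)$. With a few large strata, consistent estimates of the $\nu_h$ recover this gain. Many surveys, however, have numerous strata with two or three clusters each (Krewski and Rao, 1981), and the example of Castilla, Mart\'{\i}n and Pardo (2016) estimates $\rho_h^2$ from three clusters. This is a problem of Neyman--Scott type. For normal observations with $r\ge3$ replicates per group, unknown variances cost at most a factor $r/(r-2)$, however unequal they are (Bartlett, 1936; Neyman and Scott, 1948). Weights estimated from replicates were studied by Fuller and Rao (1978) and by Carroll and Cline (1988), who showed that asymmetric errors can make the resulting estimator inconsistent. Other optimality results require normality (Compton and Valiant, 2024), or treat the variance as a function of the covariates (Robinson, 1987; Chaudhuri and Renault, 2025). We know of no result giving the cost for cluster counts described only by two moments.

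In this paper we find that cost. Let $R_{m,r}$ be the smallest worst-case ratio of mean square error to oracle variance, as the number of strata tends to infinity. In its definition the covariance formula may be wrong by $O(n^{-1/2})$. For independent clusters and a bounded nonsingular design we prove
\begin{equation}
1+\frac{m}{150\,r}\le R_{m,r}\le 1+13M\frac mr\quad(m\ge2,\ r\ge1),
\qquad \lim_{m\to\infty}\frac{R_{m,r}}{m}=\frac1{4\gamma_r}. \label{main}
\end{equation}
Here $M$ depends only on $d$ and the smallest category probability, and $\gamma_r$ is the value of an explicit convex program. Thus the oracle can be matched if and only if $r/m\to\infty$. In contrast with the normal case, no fixed $r$ keeps the loss bounded as $m$ grows. For large $m$, two clusters per stratum allow the worst-case ratio of the PMLE to be halved, and no more. If the covariance formula is exact, the ratio remains of order $1+m/r$, and all of (\ref{main}) remains true for binary responses with stratum-level covariates. The lower bounds cover every estimator, including the phi-divergence estimators with any data-dependent weights or tuning parameter.

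Section \ref{sec2} sets out the model and the constants $\gamma_r$. The lower bounds are proved in Section \ref{sec3}, and estimators attaining them are constructed in Section \ref{sec4}. Section \ref{sec5} gives numerical values and Section \ref{sec6} some final comments.

\section{Multinomial logistic regression model with many small strata\label{sec2}}

There are $H$ strata, each with $r\ge1$ clusters of $m\ge2$ units, and $n=Hr$. The clusters are independent. Let $\bp_{hi}$ be the vector of category counts in cluster $i$ of stratum $h$, divided by $m$. Let $\bpi_{hi}(\bb)$ be the vector (\ref{logit}) at the fixed covariate $\bx_{hi}$, and put $\bD(\bpi)=\mathrm{diag}(\bpi)-\bpi\bpi^T$. The overdispersed multinomial model is
\begin{align}
\E[\bp_{hi}]&=\bpi_{hi}(\bb),\label{mean}\\
\V[\bp_{hi}]&=\theta_h\bD(\bpi_{hi}(\bb)),\qquad \theta_h=\frac{\nu_h}{m}=\rho_h^2+\frac{1-\rho_h^2}{m}\in[\tfrac1m,1].\label{var}
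\end{align}
The distributions are otherwise arbitrary and may vary from cluster to cluster. The model is assumed for the sampled clusters, so weights may be chosen for efficiency.

A superscript $\ast$ on a vector removes its last component. Fix $\bb_0$ and write
\[
\bu_{hi}(\bb)=(\bp_{hi}^\ast-\bpi_{hi}^\ast(\bb))\otimes\bx_{hi},\qquad
\bF_{hi}=\bD(\bpi_{hi}^\ast(\bb_0))\otimes\bx_{hi}\bx_{hi}^T .
\]
We assume throughout that the $\bx_{hi}$ are bounded and that $n^{-1}\sum_{h,i}\bF_{hi}$ tends to a positive definite matrix $\bF$ as $H\to\infty$. We put
\[
\pi_{\min}=\inf_{h,i,s}\pi_{his}(\bb_0)>0,\qquad M=\frac{1-\pi_{\min}}{d\,\pi_{\min}}\ge1 .
\]
The PMLE with weights $w_{hi}$ maximizes $\sum_{h,i}w_{hi}\,\bp_{hi}^T\log\bpi_{hi}(\bb)$, whose gradient is $\sum_{h,i}w_{hi}\bu_{hi}(\bb)$. For equal weights it is denoted by $\widehat{\bb}_P$. For the oracle weights $w_{hi}=1/\theta_h$ its asymptotic covariance is $\bI_n^{-1}/n$, where
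\[
\bI_n=\frac1n\sum_{h,i}\frac{\bF_{hi}}{\theta_h}.
\]

\begin{definition}\label{risk}
Let $\mathcal{P}_H(C)$ consist of all $\bb$, all $\theta_1,\dots,\theta_H\in[1/m,1]$ and all cluster distributions such that $\Vert\bb-\bb_0\Vert\le C/\sqrt n$, (\ref{mean}) holds, and the two sides of (\ref{var}) differ in norm by at most $C/\sqrt n$. For a sequence of estimators $T=(T_H)$ put
\[
R(T)=\sup_{\bc\ne\boldsymbol{0}}\ \lim_{C\to\infty}\ \limsup_{H\to\infty}\ \sup_{\mathcal{P}_H(C)}
\E\min\left\{\frac{n\,[\bc^T(T_H-\bb)]^2}{\bc^T\bI_n^{-1}\bc},\,C\right\},
\]
and let $R_{m,r}=\inf_TR(T)$. The quantity $R^0_{m,r}\le R_{m,r}$ is defined in the same way, with (\ref{var}) required to hold exactly.
\end{definition}

The tolerance in (\ref{var}) treats that formula as a working assumption, which guides the weights but does not itself identify $\bb$. This is the setting in which inverse-variance weighting is efficient (Chamberlain, 1987). An exact formula could also be exploited through quadratic estimating equations (Crowder, 1987), and $R^0_{m,r}$ allows for this.

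\begin{remark}\label{kant}
Suppose that the class is restricted to $\nu_h\le\bar\nu$. The sandwich formula and the Kantorovich inequality give the classical value
\[
R(\widehat{\bb}_P)=1+\frac{(\bar\nu-1)^2}{4\bar\nu}.
\]
It is attained when a random half of the strata have $\nu_h=1$ and the others have $\nu_h=\bar\nu$. Without a restriction $\bar\nu=m$, and $R(\widehat{\bb}_P)\sim m/4$.
\end{remark}

Let $b_j(t)=\binom{r-1}{j}t^j(1-t)^{r-1-j}$ for $j=0,\dots,r-1$.

\begin{definition}\label{gamma}
For $w=(w_0,\dots,w_{r-1})\in\mathbb{R}^r$ let $Q_w(t)=\sum_jb_j(t)(2w_j-tw_j^2)$. We define
\[
\gamma_r=\tfrac12\sup\{w_0:\ Q_w(t)\ge0\text{ for all }t\in[0,1]\}.
\]
\end{definition}

We also need the dual program. For a finite measure $G$ on $[0,1]$ put
\[
\Phi(G)=\sup_w\int Q_w\,dG=\sum_{j=0}^{r-1}\frac{(\int b_j\,dG)^2}{\int t\,b_j\,dG},
\]
with $0/0=0$ and $a/0=\infty$ for $a>0$. The unit mass at $t$ is denoted by $\delta_t$.

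\begin{lemma}\label{dual}
\begin{itemize}
\item[(a)] There is a finite measure $G^\circ\ge\delta_0$ with $\Phi(G^\circ)=4\gamma_r$ and $\int t\,b_j\,dG^\circ>0$ for all $j$. The supremum in Definition \ref{gamma} is attained at a vector $w^\circ$ with $w_0^\circ\ge\dots\ge w_{r-1}^\circ\ge1$.
\item[(b)] We have $\gamma_1=1$, $\gamma_2=2$, $\gamma_3=\frac32+\sqrt2$, and $\frac{r+1}2\le\gamma_r\le r$ for all $r$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $Q_w\ge0$ and $G\ge\delta_0$, then $2w_0=Q_w(0)\le\int Q_w\,dG\le\Phi(G)$. Hence $4\gamma_r\le\Phi(G)$.

The functional $\Phi$ is weakly lower semicontinuous, is at least the total mass, and is finite at $\delta_0+\delta_{1/2}$. It therefore has a minimizer $G^\circ$ on $\{G\ge\delta_0\}$. Since $\int b_0\,dG^\circ\ge1$, finiteness forces $\int t\,b_0\,dG^\circ>0$. For $r\ge2$ this means that $G^\circ$ charges $(0,1)$, so all the denominators are positive.

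Put $w_j^\circ=\int b_j\,dG^\circ/\int t\,b_j\,dG^\circ$. The derivative of $\Phi$ at $G^\circ$ in a direction $\Gamma$ is $\int Q_{w^\circ}\,d\Gamma$. The directions $\delta_t$ give $Q_{w^\circ}\ge0$. The directions $\pm(G^\circ-\delta_0)$ give $\Phi(G^\circ)=\int Q_{w^\circ}\,dG^\circ=2w_0^\circ$. Thus $2w_0^\circ=4\gamma_r=\Phi(G^\circ)$. Finally, $1/w_j^\circ$ is the posterior mean of a binomial parameter after $j$ successes, under a prior proportional to $G^\circ$. It is at most one, and it is nondecreasing in $j$ by the monotone likelihood ratio property.

(b) Take $G=\delta_0+g\delta_t$ and write $b=b_0(t)$. Then $\Phi(G)=\{(gb)^{-1}+2+g\}/t$, and $g=b^{-1/2}$ gives
\[
\gamma_r\le\frac{1+(1-t)^{-(r-1)/2}}{2t}.
\]
For $r=1,2,3$ the choices $t=1,\ \frac34,\ 2-\sqrt2$ give the stated values as upper bounds. They are attained, because
\begin{align*}
w&=(2) &&\text{gives}\quad Q_w=4(1-t),\\
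w&=(4,\tfrac43) &&\text{gives}\quad Q_w=8(1-\tfrac43t)^2,\\
w&=(3+2\sqrt2,\,1+\tfrac1{\sqrt2},\,1+\tfrac1{\sqrt2}) &&\text{gives}\quad Q_w=(1-w_1t)^2\{2w_0(1-t)+t\}.
\end{align*}
For $r\ge3$ take $t=2/r$. Then $(1-t)^{-(r-1)/2}=\exp\{(r-1)\,\mathrm{artanh}\frac1{r-1}\}$ decreases in $r$ and equals $3$ at $r=3$, so $\gamma_r\le r$.

For the lower bound, write $2w_j-tw_j^2=2w_j(1-t)+(2w_j-w_j^2)t$. This yields
\[
Q_w(t)=\frac1r\sum_{j=0}^r\binom rjt^j(1-t)^{r-j}\left[2(r-j)w_j+j(2w_{j-1}-w_{j-1}^2)\right].
\]
For $w_j=2(r+1)/(j+2)$ the bracket equals $4(r+1)(r-j)/\{(j+2)(j+1)^2\}\ge0$, and $w_0=r+1$.
\end{proof}

\section{Arbitrary estimators: lower bounds\label{sec3}}

We give each stratum a random type, a standard device for incidental parameters (Bickel and Klaassen, 1986). The first lemma turns a bound on the Fisher information of the resulting mixture into a bound on $R_{m,r}$.

\begin{lemma}\label{lam}
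Let $G$ be a finitely supported distribution of a type $t$, and let $\theta(t)\in[1/m,1]$. Let $q_{hi}(\omega\,|\,t,\bb)$ be probability functions on a fixed finite set, and let $\bp_{hi}$ be a function of $\omega$. Suppose that, uniformly in $h$, $i$, $t$ and in $\bb$ near $\bb_0$:
\begin{itemize}
\item[(i)] $q_{hi}$ is bounded away from zero and has three bounded derivatives in $\bb$;
\item[(ii)] (\ref{mean}) holds, and (\ref{var}) holds with $\theta_h=\theta(t)$ up to $O(\Vert\bb-\bb_0\Vert)$.
\end{itemize}
Suppose also that, for some $\kappa>0$ and all $h$, the Fisher information at $\bb_0$ of $\int\prod_iq_{hi}(\omega_i\,|\,t,\bb)\,dG(t)$ is at most $\kappa\sum_i\bF_{hi}$. Then $R_{m,r}\ge\E[1/\theta(t)]/\kappa$. If (\ref{var}) is exact in (ii), the same bound holds for $R^0_{m,r}$.
\end{lemma}

\begin{proof}
Fix any $\bc\ne\boldsymbol{0}$. Put $\bv=\bF^{-1}\bc/(\bc^T\bF^{-1}\bc)$ and $\bb=\bb_0+\xi\bv/\sqrt n$. Draw the types $t_h$ independently from $G$, and reveal the $\omega_{hi}$ but not the types. For $|\xi|\le U$, every realization of the types gives a member of $\mathcal{P}_H(C)$, provided that $C$ and $H$ are large.

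The strata are independent, and by (i) their log-likelihoods have bounded derivatives. A Taylor expansion and the central limit theorem give local asymptotic normality in $\xi$, along a subsequence on which the information converges. The limiting information is at most $\mathcal{J}=\kappa\bv^T\bF\bv=\kappa/(\bc^T\bF^{-1}\bc)$. By revealing, if necessary, an independent normal variable with mean $\xi$, we may suppose that it equals $\mathcal{J}$. The local asymptotic minimax theorem (H\'ajek, 1972) states that, for any estimators $\widehat\xi$ and any $L>0$,
\[
\lim_{U\to\infty}\liminf_H\sup_{|\xi|\le U}\E_\xi\min\{\mathcal{J}(\widehat\xi-\xi)^2,L\}\ge\E\min\{\chi_1^2,L\}.
\]
Apply it to $\widehat\xi=\sqrt n\,\bc^T(T_H-\bb_0)$. By Chebyshev's inequality $\bI_n\to\E[1/\theta]\,\bF$ in probability, uniformly in $\xi$. The ratio in Definition \ref{risk} is therefore $\{\E[1/\theta]/\kappa+o_p(1)\}\,\mathcal{J}(\widehat\xi-\xi)^2$. A supremum over the types is at least their average, and letting $L\to\infty$ completes the proof.
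\end{proof}

The next theorem is the main lower bound. It says that the weight of a cluster can effectively be based only on a binomial count from the other $r-1$ clusters. We start from the $m$-inflated distribution (Cohen, 1976) and let its pure clusters carry part of the change in the mean, in the spirit of Bahadur and Savage (1956). The key step is to make that part depend on the type.

\begin{theorem}\label{binom}
Let $t$ have any distribution $G$ on $[0,1]$. Let $\theta=t+(1-t)/m$, and let $J$ be binomial $(r-1,t)$ given $t$. Then
\begin{equation}
R_{m,r}\ge\frac{\E[1/\theta]}{\E\left[1/\E(\theta\,|\,J)\right]}.\label{bin}
\end{equation}
If $G$ is supported on $[0,\bar t\,]$ with $\bar t>0$, the bound also holds for the class restricted to $\rho_h^2\le\bar t$.
\end{theorem}

\begin{proof}
The denominator is $\sum_j(\int b_j\,dG)^2/\int\theta b_j\,dG$. Since $\theta\ge1/m$, the right side of (\ref{bin}) is weakly continuous in $G$. We may therefore assume that $G$ has finite support in $(0,\bar t\,)$, with at least $r$ points; here $\bar t=1$ if there is no restriction.

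Put $w_j=1/\E(\theta\,|\,J=j)$. The polynomials $b_0,\dots,b_{r-1}$ are linearly independent on the support of $G$. Hence there is a real function $\alpha(t)$ such that
\begin{equation}
\int\alpha b_j\,dG=w_j\int t\,b_j\,dG,\qquad j=0,\dots,r-1.\label{al1}
\end{equation}
Subtracting this from $\int b_j\,dG=w_j\int\theta b_j\,dG$ gives
\begin{equation}
m\int(1-\alpha)b_j\,dG=w_j\int(1-t)b_j\,dG.\label{al2}
\end{equation}

Consider one cluster, and write $\bpi_0=\bpi_{hi}(\bb_0)$ and $\bpi=\bpi_{hi}(\bb)$. Let $N$ be the law of a multinomial $(m,\bpi_0)$ vector divided by $m$. Let $O$ give probability $\pi_{0s}$ to the $s$-th unit vector $\be_s$. Both laws have mean $\bpi_0$, and their covariances are $\bD(\bpi_0)/m$ and $\bD(\bpi_0)$. Put
\[
\sigma(\bp)=(\bpi-\bpi_0)^T\mathrm{diag}^{-1}(\bpi_0)(\bp-\bpi_0),
\]
and define the law of $\omega=(B,\bp)$, $B\in\{0,1\}$, by
\begin{align*}
q(1,\bp\,|\,t,\bb)&=O(\bp)\,\{t+\alpha(t)\sigma(\bp)\},\\
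q(0,\bp\,|\,t,\bb)&=N(\bp)\,\{1-t+m(1-\alpha(t))\sigma(\bp)\}.
\end{align*}
These numbers sum to one. On the supports of $O$ and $N$ they are bounded away from zero for $\bb$ near $\bb_0$. Moreover
\[
\E_O[(\bp-\bpi_0)\sigma]=m\,\E_N[(\bp-\bpi_0)\sigma]=\bpi-\bpi_0,
\]
so the mean of $\bp$ is exactly $\bpi$. At $\bb_0$ the covariance is $\theta\bD(\bpi_0)$. Conditions (i) and (ii) of Lemma \ref{lam} thus hold.

We now compute the score of the mixture in one stratum. The gradient of $\sigma(\bp_{hi})$ at $\bb_0$ is $\bu_i=\bu_{hi}(\bb_0)$. Let $J_i=\sum_{l\ne i}B_l$. When $J_i=j$, differentiating the $i$-th factor contributes $\bu_i$ times
\[
\frac{\int\alpha b_j\,dG}{\int t\,b_j\,dG}\quad\text{if }B_i=1,\qquad
\frac{m\int(1-\alpha)b_j\,dG}{\int(1-t)b_j\,dG}\quad\text{if }B_i=0 .
\]
By (\ref{al1}) and (\ref{al2}) both ratios equal $w_j$. The score is therefore $\sum_iw_{J_i}\bu_i$.

Given $t$ and all the $B_l$, the $\bu_i$ are independent and centered, so the cross terms in the covariance of the score vanish. Given $t$ alone, $\bu_i$ is independent of $J_i$ and has covariance $\theta\bF_{hi}$. The information is thus $\E[\theta w_J^2]\sum_i\bF_{hi}$. Since $\E[\theta w_J^2]=\E[w_J]$, Lemma \ref{lam} gives (\ref{bin}).
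\end{proof}

\begin{theorem}\label{lower}
For all $m\ge2$ and $r\ge1$:
\begin{itemize}
\item[(a)] $R_{m,r}\ge m/(4\gamma_r)\ge m/(4r)$.
\item[(b)] Let $0<\bar t\le1$ and $\bar\nu=1+(m-1)\bar t$. Even in the class restricted to $\rho_h^2\le\bar t$, every estimator satisfies
\[
R(T)\ge1+(1-\bar t\,)^{r-1}\frac{(\bar\nu-1)^2}{4\bar\nu}.
\]
\item[(c)] $R_{m,r}\ge1+m/(150\,r)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $G=G^\circ/g$, where $g$ is the mass of $G^\circ$. The numerator of (\ref{bin}) is at least $m/g$. Since $\theta\ge t$, the denominator is at most $\Phi(G)=4\gamma_r/g$.

For the other two parts take $G=\frac12(\delta_{t_0}+\delta_{t_1})$ and put $\nu_l=1+(m-1)t_l$, $f_j=b_j(t_0)$ and $g_j=b_j(t_1)$. The identity
\[
\left(\frac f{\nu_0}+\frac g{\nu_1}\right)(f\nu_0+g\nu_1)-(f+g)^2=fg\,\frac{(\nu_1-\nu_0)^2}{\nu_0\nu_1}
\]
shows that the right side of (\ref{bin}) equals $1/(1-\Lambda)$, where
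\[
\Lambda=\frac{(\nu_1-\nu_0)^2}{\nu_0+\nu_1}\sum_j\frac{f_jg_j}{f_j\nu_0+g_j\nu_1}.
\]

(b) Let $t_0=0$, $t_1=\bar t$ and $b=b_0(\bar t\,)$. Only $j=0$ contributes, and
\[
\frac{\Lambda}{1-\Lambda}=\frac{b(\bar\nu-1)^2}{1-b+\bar\nu+3b\bar\nu}\ge\frac{b(\bar\nu-1)^2}{4\bar\nu}.
\]

(c) If $r\le m$, use (b) with $\bar t=1/r$. Then $b\ge1/e$ and $\bar\nu-1\ge m/(2r)\ge\frac12$, so $R_{m,r}-1\ge(\bar\nu-1)/(12e)\ge m/(66r)$.

If $r>m$, let $s=\sqrt{m/r}$, $t_0=1/(2m)$ and $t_1=(1+s)/(2m)\le\frac12$. The Hellinger affinity of the two Bernoulli laws is at least
\[
1-\frac{(t_1-t_0)^2}{8}\left(\frac1{t_0}+\frac1{1-t_1}\right)\ge1-\frac3{32r}.
\]
Hence $\sum_j\sqrt{f_jg_j}\ge29/32$. With $y=(m-1)/(2m)\ge\frac14$ we also have $(\nu_1-\nu_0)/(\nu_0+\nu_1)\ge sy/(2+3y)\ge s/11$. By the Cauchy--Schwarz inequality,
\[
R_{m,r}-1\ge\Lambda\ge\left(\frac{\nu_1-\nu_0}{\nu_0+\nu_1}\sum_j\sqrt{f_jg_j}\right)^2\ge\frac{m}{150\,r}.
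\]
\end{proof}

The loss of order $m/r$ does not depend on the tolerance allowed in (\ref{var}).

\begin{theorem}\label{exact}
For all $d\ge1$, $m\ge2$ and $r\ge1$ we have $R^0_{m,r}\ge\max\{1,\,m/(94r)\}$. If $d=1$ and $\bx_{hi}$ does not depend on $i$, then Theorems \ref{binom} and \ref{lower} hold with (\ref{var}) exact.
\end{theorem}

\begin{proof}
Lemma \ref{lam}, applied to the multinomial model with $\kappa=m$, gives $R^0_{m,r}\ge1$.

Put $a=\lfloor m/2\rfloor/m$ and $a'=2a(1-a)\in[\frac49,\frac12]$. Let $Z$ and $Z'$ be independent categories with law $\bpi$. Let $O_{\bpi}$ be the law of $\be_Z$, and $O'_{\bpi}$ that of $a\be_Z+(1-a)\be_{Z'}$. Both have mean $\bpi$, and their covariances are $\bD(\bpi)$ and $(1-a')\bD(\bpi)$. With $N$ and $\bpi_0$ as above and $0<t<1$, the law
\[
P_t=(1-t)N+\tfrac t2O_{\bpi_0}+\tfrac t2O'_{\bpi_0}
\]
has covariance $\theta\bD(\bpi_0)$, where now $\theta=(1-t)/m+t(1-a'/2)\in[1/m,1]$.

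Put $\psi(t)=(1-\theta)/a'\in[0,\frac94]$. The signed measure $K_{\bpi}=(1-\psi)O_{\bpi}+\psi O'_{\bpi}$ has mass one, mean $\bpi$ and covariance $\theta\bD(\bpi)$. In particular $K_{\bpi_0}$ and $P_t$ have the same moments up to order two. Hence
\[
P_t+K_{\bpi_{hi}(\bb)}-K_{\bpi_0}
\]
satisfies (\ref{mean}) and (\ref{var}) exactly. Let $\omega$ record the component ($N$, $O$ or $O'$) together with $\bp$, $Z$ or $(Z,Z')$, respectively. Its probabilities are bounded away from zero for $\bb$ near $\bb_0$.

Let $G$ have finite support in $(0,1)$, and suppose that $j$ of the clusters $l\ne i$ are not from $N$. Put $\bv_Z=(\be_Z^\ast-\bpi_0^\ast)\otimes\bx_{hi}$. According to its component, cluster $i$ contributes to the score of the mixture
\[
\boldsymbol{0},\qquad \frac{2\int(1-\psi)b_j\,dG}{\int t\,b_j\,dG}\,\bv_Z,\qquad\text{or}\qquad \frac{2\int\psi b_j\,dG}{\int t\,b_j\,dG}\,(\bv_Z+\bv_{Z'}).
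\]
Each of the last two cases occurs, jointly with the value $j$, with probability $\frac12\int t\,b_j\,dG$. Given the components, the contributions are independent and centered, and $\V[\bv_Z]=\bF_{hi}$. Lemma \ref{lam} therefore applies with
\[
\kappa=\{2(\tfrac54)^2+4(\tfrac94)^2\}\,\Phi(G)=\tfrac{187}{8}\,\Phi(G).
\]
Let $G$ tend weakly to $G^\circ/g$, where $\Phi$ is continuous by Lemma \ref{dual}(a). We obtain $R^0_{m,r}\ge m/(93.5\,\gamma_r)\ge m/(94r)$.

Finally, let $d=1$ and $\bx_{hi}=\bx_h$. In the proof of Theorem \ref{binom} the clusters of a stratum then have the same law. Their common covariance equals $\theta_h'\bD(\bpi_{hi}(\bb))$ for a scalar $\theta'_h=\theta(t_h)+O(n^{-1/2})$, which lies in $(1/m,1)$ for large $n$. So (\ref{var}) holds exactly with $\theta_h'$, and this replacement does not change the limit of $\bI_n$ in Lemma \ref{lam}.
\end{proof}

\section{Leave-one-out pseudo maximum likelihood estimator: upper bounds\label{sec4}}

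Consider the Pearson statistic of a single cluster,
\[
X_{hi}(\bb)=\frac1d\sum_{s=1}^{d+1}\frac{(p_{his}-\pi_{his}(\bb))^2}{\pi_{his}(\bb)} .
\]
The moment estimator of $\nu_h$ in Castilla, Mart\'{\i}n and Pardo (2016) is $m$ times the stratum average of these statistics. As in Robinson (1987), we exclude each observation from its own weight.

\begin{definition}\label{loo}
Let $w:[0,\infty)^{r-1}\to(0,\infty)$ be twice continuously differentiable. The leave-one-out estimator $\widetilde{\bb}_w$ is the PMLE with weights $w_{hi}(\widehat{\bb}_P)$, where $w_{hi}(\bb)=w(X_{hl}(\bb):l\ne i)$. An estimator is set to zero when its maximum does not exist.
\end{definition}

The terms of the estimating equation are centered, but they are correlated within a stratum. To control this, we call a \emph{model stratum} any independent $\bp_1,\dots,\bp_r$ with means $\bpi_l$ and covariances $\theta\bD(\bpi_l)$, where $\theta\in[1/m,1]$ and all $\pi_{ls}\ge\pi_{\min}$. Put $\bz_l=\bD^{-1/2}(\bpi_l^\ast)(\bp_l^\ast-\bpi_l^\ast)$. This vector is centered, its covariance is $\theta$ times the identity, and $\Vert\bz_l\Vert^2=dX_l$. In particular $\E X_l=\theta$. Let $\E_l$ and $\V_l$ denote mean and variance over $\bp_l$ alone, and put
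\[
W_i=w(X_l:l\ne i),\qquad k_{il}=\Vert\E_l[W_i\bz_l]\Vert .
\]

\begin{lemma}\label{upper}
Suppose that, for some $e_0>0$, every model stratum and every $i$ satisfy
\begin{equation}
D_i:=2\,\E W_i-\theta\,\E W_i^2-\sum_{l\ne i}\E k_{il}^2\ \ge\ \frac{e_0}{\theta}.\label{cond}
\end{equation}
Then $R(\widetilde{\bb}_w)\le1/e_0$.
\end{lemma}

\begin{proof}
Take any sequence of members of $\mathcal{P}_H(C)$, and evaluate $w_{hi}$ and $\bu_{hi}$ at the true $\bb$. Concavity of the pseudo log-likelihood gives $\widehat{\bb}_P-\bb=O_p(n^{-1/2})$. Near $\bb_0$ the weights and their first two derivatives are bounded, and the weights are bounded away from zero. Hence
\[
\frac1{\sqrt n}\sum_{h,i}\{w_{hi}(\widehat{\bb}_P)-w_{hi}\}\bu_{hi}
=\Big(\frac1n\sum_{h,i}\bu_{hi}\frac{\partial w_{hi}}{\partial\bb^T}\Big)\sqrt n(\widehat{\bb}_P-\bb)+o_p(1)=o_p(1).
\]
The last step holds because $\bu_{hi}$ is centered and independent of $\partial w_{hi}/\partial\bb$, and the strata are independent.

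The weighted criterion is concave. On $n^{-1/2}$-neighborhoods of $\bb$ its Hessian divided by $n$ is $-\bA_n+o_p(1)$, where $\bA_n=n^{-1}\sum_{h,i}\E[w_{hi}]\bF_{hi}$. Therefore
\[
\sqrt n(\widetilde{\bb}_w-\bb)=\bA_n^{-1}\frac1{\sqrt n}\sum_h\Big(\sum_iw_{hi}\bu_{hi}\Big)+o_p(1).
\]
The stratum sums are independent, bounded and centered. Put $\bB_n=n^{-1}\sum_h\V[\sum_iw_{hi}\bu_{hi}]$. Along any subsequence on which $\bA_n$, $\bB_n$ and $\bI_n$ converge, to $\bA$, $\bB$ and $\bI$ say, the limit law is centered normal with covariance $\bA^{-1}\bB\bA^{-1}$.

To bound $\bB$, consider a model stratum and vectors $\ba_i\in\mathbb{R}^d$. Let $i\ne l$. Given the other clusters, $W_l\bz_i$ depends only on $\bp_i$ and $W_i\bz_l$ only on $\bp_l$. Thus
\begin{align*}
\E[W_i\,\ba_i^T\bz_i\,W_l\,\ba_l^T\bz_l]&=\E\big[\ba_i^T\E_i[W_l\bz_i]\;\ba_l^T\E_l[W_i\bz_l]\big]\\
&\le\tfrac12\Vert\ba_i\Vert^2\E k_{il}^2+\tfrac12\Vert\ba_l\Vert^2\E k_{li}^2 .
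\end{align*}
Summing and using (\ref{cond}) gives
\[
\V\Big[\sum_iW_i\,\ba_i^T\bz_i\Big]\le\sum_i\Big(2\,\E W_i-\frac{e_0}\theta\Big)\Vert\ba_i\Vert^2 .
\]
At $\bb=\bb_0$ we can write $\bc^T\bu_{hi}=\ba_i^T\bz_i$ with $\Vert\ba_i\Vert^2=\bc^T\bF_{hi}\bc$. So, when $\bb=\bb_0$ and (\ref{var}) is exact,
\[
\V\Big[\sum_iw_{hi}\bu_{hi}\Big]\preceq\sum_i\Big(2\,\E w_{hi}-\frac{e_0}{\theta_h}\Big)\bF_{hi}.
\]
Both sides are continuous in $\bb$, $\theta_h$, the covariates and the $r$ cluster laws, which range over a compact set. The inequality therefore holds on $\mathcal{P}_H(C)$ up to a uniform $o(1)$, and $\bB\preceq2\bA-e_0\bI$. It follows that
\[
\bA^{-1}\bB\bA^{-1}\preceq2\bA^{-1}-\bA^{-1}(e_0\bI)\bA^{-1}\preceq(e_0\bI)^{-1},
\]
since the last difference is $\{(e_0\bI)^{-1}-\bA^{-1}\}(e_0\bI)\{(e_0\bI)^{-1}-\bA^{-1}\}$. The loss in Definition \ref{risk} is bounded and continuous, so the result follows.
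\end{proof}

Our first choice of weights is the inverse of the moment estimator, with one cluster left out and a constant added.

\begin{theorem}\label{order}
For all $m\ge2$ and $r\ge1$, the weights $w_{hi}=r/(13M+\sum_{l\ne i}X_{hl})$ give $R(\widetilde{\bb}_w)\le1+13Mm/r$. Here $M$ may be replaced by any larger constant. Consequently,
\[
\frac{m}{150\,r}\le R_{m,r}-1\le13M\frac mr,\qquad
\frac1{95}\Big(1+\frac mr\Big)\le R^0_{m,r}\le1+13M\frac mr .
\]
\end{theorem}

\begin{proof}
In a model stratum $X_l$ is convex in $\bp_l$, so it is largest at a unit vector and $X_l\le M$. The variables $z_l=X_l/M$ lie in $[0,1]$ and have mean $\tau=\theta/M$. Put
\[
\lambda=r\tau,\qquad S=\sum_{l\ne i}z_l,\qquad Y=\theta W_i=\frac{\lambda}{S+13},\qquad y=\frac\lambda{\lambda+13},
\]
and let $v=\sum_{l\ne i}\E\,\V_l[Y]$. The Cauchy--Schwarz inequality gives $\theta k_{il}^2\le\V_l[Y]$. The Efron--Stein inequality (Efron and Stein, 1981; Steele, 1986) gives $\V[Y]\le v$. Hence
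\begin{equation}
\theta D_i\ge2\,\E Y-(\E Y)^2-2v.\label{es}
\end{equation}

If $S'$ is a sum of some of the $z_l$, then for $0<s\le1$ and $a\ge0$ convexity gives $\E s^{S'+a}\le\exp\{-(1-s)(\E S'+a)\}$. It follows that
\[
\E(S+13)^{-1}=\int_0^1\E s^{S+12}\,ds\le\frac1{\E S+12}\le\frac1{\lambda+11}.
\]
With Jensen's inequality this shows that $y\le\E Y\le1$.

Now let $S'=S-z_l$, so that $\E S'\ge\lambda-2$. By the arithmetic--geometric mean inequality and the beta integral,
\begin{align*}
\E(S'+13)^{-4}&\le\E\prod_{j=0}^3(S'+11.5+j)^{-1}=\frac16\int_0^1\E s^{S'+10.5}(1-s)^3\,ds\\
&\le(\lambda+8.5)^{-4}\le6.5\,(\lambda+13)^{-4}.
\end{align*}
Comparing $Y$ with its value at $z_l=0$, and using $\E z_l^2\le\tau$, gives $\V_l[Y]\le\lambda^2\tau(S'+13)^{-4}$. Thus $2v\le13\lambda^3/(\lambda+13)^4=y^3(1-y)$, and (\ref{es}) yields
\[
\theta D_i\ge2y-y^2-y^3(1-y)\ge y.
\]
Since $\lambda\ge r/(Mm)$, Lemma \ref{upper} applies with $1/e_0=1+13Mm/r$. The lower bounds are those of Theorems \ref{lower}(c) and \ref{exact}.
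\end{proof}

To reach the sharp constant we count the outlying clusters in the stratum and use the vector $w^\circ$ of Lemma \ref{dual}.

\begin{theorem}\label{sharp}
For fixed $r$, design and $\bb_0$,
\[
\lim_{m\to\infty}\frac{R_{m,r}}m=\frac1{4\gamma_r},\qquad\text{that is,}\qquad \lim_{m\to\infty}\frac{R(\widehat{\bb}_P)}{R_{m,r}}=\gamma_r .
\]
If $d=1$ and $\bx_{hi}$ does not depend on $i$, the same holds for $R^0_{m,r}$.
\end{theorem}

\begin{proof}
By Theorems \ref{lower}(a) and \ref{exact}, only the upper bound is needed. Fix $\eta\in(0,\frac14)$ and put $\varepsilon=m^{-1/3}$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $z_l=\chi(X_l/\varepsilon^2)$. Given the data, let $K$ be a sum of independent Bernoulli$(z_l)$ variables over $l\ne i$, and define
\[
W_i=(1-\eta)\,\E[w_K^\circ\,|\,z_l,\ l\ne i].
\]
This is a smooth positive function of the $X_l$. Unconditionally, $K$ is a sum of independent Bernoulli$(t_l)$ variables, with $t_l=\E z_l$. Put $t=\min_{l\ne i}t_l$, and $t=1$ if $r=1$. All the estimates below are uniform over model strata.

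\emph{Cross terms.} Where $z_l<1$ we have $X_l\le2\varepsilon^2$. Therefore
\[
\Vert\E[z_l\bz_l]\Vert=\Vert\E[(1-z_l)\bz_l]\Vert\le\sqrt{2d}\,\varepsilon .
\]
The weight $W_i$ is affine in $z_l$, with slope at most $w_0^\circ$ in absolute value. Hence $k_{il}=O(\varepsilon)$.

\emph{Comparison of $\theta$ and $t$.} Since $p_{ls}^2\le p_{ls}$, we have $X_l\le1+\ell$, where $\ell=d^{-1}\sum_s(p_{ls}-\pi_{ls})/\pi_{ls}$. The variable $\ell$ is centered, and it is $O(\varepsilon)$ where $z_l<1$. Thus
\[
\theta=\E X_l\le\E[(1+\ell)z_l]+2\varepsilon^2=t_l-\E[\ell(1-z_l)]+2\varepsilon^2=t_l+O(\varepsilon),
\]
and $\theta\le t+O(\varepsilon)$.

\emph{Unequal $t_l$.} Put $g_j=w_j^\circ(2-tw_j^\circ)$. We claim that $\E g_K\ge0$. This is immediate for $t=0$, and for $t=1$ it reads $Q_{w^\circ}(1)\ge0$. Let $0<t<1$. With $t$ held fixed, $\E g_K$ is affine in each $t_l\in[t,1]$. We may therefore suppose that $a$ of the $t_l$ equal $1$ and the rest equal $t$. Then $\Pr(K=j)=L_jb_j(t)$, where $L_j$ is proportional to $j(j-1)\cdots(j-a+1)$ and so is nondecreasing. Since $w^\circ$ is positive and nonincreasing, $g_j$ changes sign at most once, from negative to positive. Hence there is $L\ge0$ with $(L_j-L)g_j\ge0$ for all $j$, and $\E g_K\ge LQ_{w^\circ}(t)\ge0$.

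\emph{Conclusion.} These three facts and Jensen's inequality give, for large $m$,
\begin{align*}
D_i&\ge2(1-\eta)\E w_K^\circ-(1-\eta)^2\,t\,\E(w_K^\circ)^2-O(\varepsilon)\\
&\ge2\eta(1-\eta)\E w_K^\circ-O(\varepsilon)\ge\eta .
\end{align*}
If $\theta\ge4\gamma_r/(\eta m)$, it follows that $\theta D_i\ge4\gamma_r/m$. Otherwise Markov's inequality gives $t_l\le\theta/\varepsilon^2=O(m^{-1/3})$. Then $\Pr(K=0)\to1$ and $D_i\to2(1-\eta)w_0^\circ=4(1-\eta)\gamma_r$, while $\theta\ge1/m$. In both cases (\ref{cond}) holds with $e_0=\{4(1-\eta)\gamma_r-o(1)\}/m$. Apply Lemma \ref{upper} and let $\eta\to0$.
\end{proof}

\section{Numerical Example\label{sec5}}

The web design survey analyzed by Castilla, Mart\'{\i}n and Pardo (2016) has three clusters of about $100$ students per stratum, and their estimates of $\rho_h^2$ do not exceed $0.015$. That survey has only four strata. Table \ref{tab} refers to a survey with many strata and the same cluster size. Its entries come from Remark \ref{kant} and Theorem \ref{lower}(a) and (b), with the lower bounds rounded down.

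\begin{table}[htbp]\centering
\begin{tabular}{lccc}\hline
& & \multicolumn{2}{c}{\textbf{Lower bound for all estimators}}\\\cline{3-4}
\textbf{Range of $\rho_h^2$} & \textbf{PMLE} & $r=2$ & $r=3$\\\hline
$[0,0.02]$ & $1.33$ & $1.32$ & $1.31$\\
$[0,0.1]$ & $3.25$ & $3.02$ & $2.82$\\
$[0,1]$ & $25.50$ & $12.50$ & $8.57$\\\hline
\end{tabular}
\caption{Worst-case ratio $R(T)$ of mean square error to oracle variance, for $m=100$.\label{tab}}
\end{table}

For correlations of the size found in that survey, the variance of the equally weighted PMLE can exceed the oracle variance by $33\%$. With three clusters per stratum, no estimator of $\bb$ brings the worst-case excess below $31\%$, whichever estimator of $\rho_h^2$ it uses.

\section{Concluding remarks\label{sec6}}

Stratum-specific estimates of the intra-cluster correlation can improve the estimation of $\bb$, but with few clusters per stratum the improvement is limited. For large clusters, and in the sense of Definition \ref{risk}, the worst-case ratio of the PMLE can be divided by exactly $\gamma_r\le r$. Oracle accuracy requires many more clusters per stratum than units per cluster. The obstacle is that rare pure clusters can move the mean of an almost multinomial stratum. When one of them appears alone, it may equally have come from a highly correlated stratum.

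All the results let $H\to\infty$ first, and they concern the worst case over distributions specified by two moments. A correct parametric model may permit more. The constants $150$, $94$ and $13$ have not been optimized. We have not determined the asymptotic value of $\gamma_r/r$, nor the sharp constant for $R^0_{m,r}$ beyond binary responses with stratum-level covariates.

\end{document}
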